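# Fair Learning with Volunteered Demographic Data: The Price of "Prefer Not to Say"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demographic data is often volunteered, and groups withhold it at different, unknown rates. We determine the sample complexity of learning under equalized odds for every questionnaire whose answers are sets of groups. For VC dimension $d$, excess error $\alpha$ and discrimination $\beta$, it is $\Theta(d/\alpha^2+1/\beta^2)$, $\Theta(d/\alpha^2+d/\beta^2)$ or infinite, and a combinatorial test tells which. In particular, a "prefer not to say" option permits a discrimination guarantee free of model complexity with two groups, and rules it out with three or more. We also find the exact order of the benefit from following up with non-respondents.

## 1 Introduction

An organization that wants to avoid discrimination needs to know which group each person belongs to, and often it can only ask. Consider a lender whose application form lists the groups and adds a box marked "prefer not to say". The lender can count the applicants who tick this box, but it does not know how they divide among the groups. Those with the most to fear from disclosure may tick it most often.

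Mozannar, Ohannessian and Srebro [MOS20] study attributes released through randomized response with known parameters. Their learner first trains an approximately fair predictor, whose discrimination bound grows with the complexity of the hypothesis class. A second step adjusts predictions according to each person's report and removes this growth. Their Section 6 considers individuals who choose whether to report, with a probability that depends on label and group. It extends the first step to that setting and leaves the second open.

We determine when a second step exists. We allow any form whose answers are sets of groups, and we assume that individuals answer it in the same way at training and at decision time. Our contributions are the following.

- We characterize the forms on which fairness can be learned at all, and give a way to certify a predictor that reads the answers without knowing the response rates. (Sections 4 and 5)
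- We show that model complexity can be removed from the discrimination guarantee **if and only if every group can name itself and no answer covers more than two groups**. Otherwise, there are instances containing an exactly fair hypothesis with 1% error on which every learner needs $\Omega(d/\beta^2)$ samples to reach discrimination $\beta$ with even 49% error. (Section 5)
- If at most a fraction $\omega$ of people give answers covering three or more groups, and $m$ such people are followed up, we show that the sample complexity is
$$\Theta\left(\frac d{\alpha^2}+\frac1{\beta^2}\Big(1+\frac{\omega^2d}{1+m}\Big)\right).$$
We also show that the second step of [MOS20] cannot be made independent of the privacy level. (Section 6)

These results bear on the design of forms. Replacing "prefer not to say" by answers of the type "one of these two groups" restores the rate available with fully observed attributes, without any trusted randomization.

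## 2 Related Work

Equalized odds and its post-processing method are due to [HPS16]. The two-step procedure is due to [WGOS17], who obtain sample complexity $O(d/\alpha^2+1/\beta^2)$ with observed attributes. Their lower bound involving model complexity concerns only the first step of that procedure. Minimax lower bounds, including a cost of ignoring the attribute at test time, are given by [HZ24] for nonparametric models with attributes observed in training. Noisy attributes are studied in [LZMV19, AKM20, CHKV21], and partial identification from proxies in [KMZ22]. Group-dependent volunteering is raised as a practical obstacle to fairness monitoring in [H+26].

Set-valued answers appear in coarsening at random [HR91] and subset privacy [WD21]. Both require an answer to be equally likely for all groups it contains, which we do not assume. Our condition of having no split is the classical L-matrix condition for a sign pattern [KLM84]. Subsampling non-respondents goes back to [HH46], and the product of two errors in our upper bound is analogous to doubly robust estimation [RRZ94].

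The closest work is [MOS20]. We use its reporting model and its two-step structure, and our Proposition 1 is an analogue of its equivalence between true and privatized attributes. Its second step relies on a known channel, whereas our channel need not even be identifiable. The new ingredients here are a correction that does not estimate the channel, and a reduction showing when reading the answers cannot help.

## 3 Problem Formulation

An individual has features $X\in\mathcal X$, a label $Y\in\{0,1\}$ and a group $A\in\mathcal A=\{1,\dots,k\}$, with $k\ge2$. A *menu* $\mathcal Z$ is a family of nonempty subsets of $\mathcal A$ whose union is $\mathcal A$. The individual gives an answer $Z\in\mathcal Z$ such that
$$A\in Z,\qquad Z\text{ is independent of }X\text{ given }(Y,A).\tag{1}$$
The law of $Z$ given $(Y,A)$ is unknown. The *standard menu* consists of the singletons and the answer $\mathcal A$, meaning "prefer not to say". It gives the model of [MOS20] with reporting probability $t(y,a)$.

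**Definition 1 (Menus).** An answer is *wide* if it contains at least three groups. A menu is *narrow* if it has no wide answer, and *complete* if it contains every singleton. A *split* is a nonzero vector $s\in\{-1,0,1\}^k$ that, on every answer, either vanishes identically or takes both values $1$ and $-1$.

A complete menu has no split. Write $\mathbf P_{yaz}=\mathbb P(Y=y,A=a,Z=z)$, and let $\mathbf P_{ya}$ and $\mathbf Q_{yz}$ be the marginals of $(Y,A)$ and $(Y,Z)$. A distribution is *$\tau$-regular* if $\mathbf P_{yaz}\ge\tau$ whenever $a\in z$. On a complete menu, it is *$\tau$-disclosing* if this holds for the singleton answers.

A predictor $f:\mathcal X\times\mathcal Z\to[0,1]$ gives the probability of predicting $1$. It is *blind* if it ignores $Z$. Define
$$\gamma_{ya}(f)=\mathbb E[f(X,Z)\mid Y=y,A=a],\qquad \gamma_y(f)=\mathbb E[f(X,Z)\mid Y=y],$$
$$\mathrm{err}(f)=\mathbb P(Y=0)\gamma_0+\mathbb P(Y=1)(1-\gamma_1),\qquad \mathrm{disc}(f)=\max_{y,a,b}|\gamma_{ya}-\gamma_{yb}|.$$

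Let $\mathcal H$ be a class of binary functions of $X$ that contains the constant $0$, has VC dimension $d\ge1$, and meets the usual measurability conditions. Let $\Delta_{\mathcal H}$ be its convex hull. As in [MOS20], the benchmark is
$$\mathrm{err}^*=\inf\{\mathrm{err}(h):h\in\Delta_{\mathcal H},\ \mathrm{disc}(h)=0\}.$$

A learner sees a sample $S$ of $n$ independent copies of $(X,Y,Z)$. It may be randomized and may return any predictor. The *sample complexity* of a family of distributions is the least $n$ for which some learner, on every member of the family, achieves
$$\mathrm{err}(f)\le\mathrm{err}^*+\alpha,\qquad\mathrm{disc}(f)\le\beta\tag{2}$$
with probability at least $2/3$. A superscript $S$ denotes an empirical quantity. Constants written $K$, and those hidden in $O,\Omega,\Theta$, depend only on $\mathcal Z$ and $\tau$.

## 4 Auditing for Discrimination

We begin with blind predictors. Let $q_{yz}(h)=\mathbb E[h(X)\mid Y=y,Z=z]$. By (1),
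$$\mathbf Q_{yz}\,q_{yz}(h)=\sum_{a\in z}\mathbf P_{yaz}\,\gamma_{ya}(h).\tag{3}$$
Fairness across groups therefore implies fairness across answers. The converse holds when there is no split.

**Proposition 1.** *If the menu has no split and the distribution is $\tau$-regular, then every blind $h$ satisfies*
$$\mathrm{disc}(h)\le2(2/\tau)^k\max_{y,z,z'}|q_{yz}(h)-q_{yz'}(h)|.$$

Proofs omitted from the text are in Appendix A.

Predictors that read $Z$ cannot be audited in general. On the standard menu, the discrimination of $\mathbf 1\{Z=\mathcal A\}$ is a difference of unknown response rates. Some predictors can nevertheless be certified. With two groups, suppose that members of group 1 are accepted at the same rate whichever answer they give. This can be checked by applying both decision rules to those who named group 1. If the whole population is also accepted at that rate, then so is group 2.

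To make this general, fix a complete menu and a blind $h$. Consider the *derived predictors*
$$f_p(x,z)=p_{0z}(1-h(x))+p_{1z}h(x),\qquad p\in[0,1]^{\{0,1\}\times\mathcal Z}.$$
For target rates $c\in[0,1]^2$, define the observable quantities
$$r_{yaz}=\mathbb E[f_p(X,z)\mid Y=y,Z=\{a\}]-c_y,\qquad e_{yz}=\mathbb E\big[(f_p(X,z)-c_y)\mathbf 1\{Y=y,Z=z\}\big].$$
By (1),
$$e_{yz}=\sum_{a\in z}\mathbf P_{yaz}r_{yaz},\qquad \mathbf P_{ya}\big(\gamma_{ya}(f_p)-c_y\big)=\sum_{z\ni a}\mathbf P_{yaz}r_{yaz}.\tag{4}$$

For wide answers only, we use a *guess* $\hat{\mathbf P}_{yaz}\ge0$ of total mass at most $1$. The zero guess is allowed. The error of the guess is
$$\zeta=\sum_y\sum_{|z|\ge3}\sum_{a\in z}|\hat{\mathbf P}_{yaz}-\mathbf P_{yaz}|\le2,$$
and $\zeta=0$ on a narrow menu. Our certificate is
$$V(p,c)=\max\Big\{\max_{y,\,|z|\ge2}|r_{y,\min z,z}|,\ \max_{y,a}|B_{ya}|\Big\},$$
where
$$B_{ya}=\sum_{|z|\le2,\ \max z=a}e_{yz}+\sum_{|z|\ge3,\ z\ni a}\hat{\mathbf P}_{yaz}r_{yaz}.$$

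**Lemma 1.** *For a $\tau$-disclosing distribution and every $(p,c)$,*
$$\mathrm{disc}(f_p)\le\frac2\tau\big(4V(p,c)+\zeta\,\mathrm{disc}(h)\big).$$

*Proof.* Since $r_{yaz}-r_{ybz}=(p_{1z}-p_{0z})(\gamma_{ya}(h)-\gamma_{yb}(h))$, we have
$$|r_{yaz}|\le|r_{y,\min z,z}|+\mathrm{disc}(h).\tag{5}$$
Compare the last sum in (4) with $B_{ya}$, one answer at a time. The singleton terms agree. For a pair $z\ni a$ with $b=\min z$, the difference is $\mathbf P_{ybz}r_{ybz}$ if $a=b$, and its negative otherwise. These differences total at most $V$ in absolute value. By (5), the wide answers contribute at most $\zeta(V+\mathrm{disc}(h))$. Hence
$$\mathbf P_{ya}|\gamma_{ya}(f_p)-c_y|\le2V+\zeta(V+\mathrm{disc}(h)).$$
Now use $\zeta\le2$, $\mathbf P_{ya}\ge\tau$ and the triangle inequality. ∎

## 5 Learning Fair Predictors

We divide $S$ into halves $S_1$ and $S_2$. The first half trains a blind predictor and the second corrects it. We then show that no learner does better.

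### 5.1 Step 1: Approximate Non-Discrimination across Answers

Let $\mathcal Z_0$ be the set of singletons if the menu is complete, and the whole menu otherwise. For $\delta\in(0,1/2]$, put $\eta=K\sqrt{(d+\log(1/\delta))/n}$ with $K$ sufficiently large. Choose $\hat h\in\Delta_{\mathcal H}$ to minimize $\mathrm{err}^{S_1}$, to within $\eta$, subject to
$$|q^{S_1}_{yz}(h)-q^{S_1}_{yz'}(h)|\le2\eta\qquad\text{for all }y\text{ and all }z,z'\in\mathcal Z_0.$$

**Lemma 2.** *Suppose that the menu is complete and the distribution is $\tau$-disclosing, or that the menu has no split and the distribution is $\tau$-regular. With probability at least $1-\delta/2$, we have $\mathrm{err}(\hat h)\le\mathrm{err}^*+3\eta$ and $\mathrm{disc}(\hat h)=O(\eta)$.*

### 5.2 Step 2: Post-hoc Correction with Unknown Response Rates

Meeting the certificate costs little accuracy when the base predictor is nearly fair.

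**Lemma 3.** *For a $\tau$-disclosing distribution, every blind $h$ and every guess, there is $(p,c)$ with $V(p,c)=0$ and $\mathrm{err}(f_p)\le\mathrm{err}(h)+12\,\mathrm{disc}(h)/\tau$.*

Take $h=\hat h$ and $\xi=K\sqrt{\log(1/\delta)/n}$, with $K$ sufficiently large. The final predictor $\tilde f$ solves the linear program
$$\min_{p,c}\ \mathrm{err}^{S_2}(f_p)\quad\text{subject to}\quad V^{S_2}(p,c)\le\xi.$$

**Theorem 1.** *Let the menu be complete and the distribution $\tau$-disclosing. For any guess, possibly depending on the data, with probability at least $1-\delta$,*
$$\mathrm{err}(\tilde f)\le\mathrm{err}^*+K\sqrt{\frac{d+\log(1/\delta)}n},\qquad \mathrm{disc}(\tilde f)\le K\left(\sqrt{\frac{\log(1/\delta)}n}+\zeta\sqrt{\frac dn}\right).$$

On a narrow menu, the discrimination bound does not involve $d$.

### 5.3 Lower Bounds and the Classification of Menus

We construct two populations that generate identical data but assign people to groups differently. A learner must be fair in both, and this will force it to solve a hard blind problem.

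Let $d\ge4$ and $\ell=\lfloor d/2\rfloor-1$. Choose points $x_i^\pm$, for $0\le i\le\ell$, shattered by $\mathcal H$. For $\kappa\in(0,1/4]$ and $\sigma\in\{\pm1\}^\ell$, define two probability measures and a signed measure:

| | $x_0^+$ | $x_0^-$ | $x_i^\pm\ (i\ge1)$ |
|---|---|---|---|
| $\mu_0$ | $0$ | $1-2\kappa$ | $\kappa/\ell$ |
| $\mu_1$ | $1-3\kappa$ | $\kappa$ | $\kappa/\ell$ |
| $\nu_\sigma$ | $\kappa$ | $-\kappa$ | $\pm\kappa\sigma_i/\ell$ |

Write $\mu g$ for the integral of a blind predictor $g$, and put $D_i(g)=g(x_i^+)-g(x_i^-)$. Then
$$\mu_1g-\mu_0g=(1-3\kappa)D_0(g),\qquad \nu_\sigma g=\kappa\Big(D_0(g)+\frac1\ell\sum_{i=1}^\ell\sigma_iD_i(g)\Big).\tag{6}$$

A *population* $(w,s)$ consists of a law $w$ for $(A,Z)$ giving every group positive mass, and scores $s\in[-1,1]^k$ with $\sum_{a,z}w_{az}s_a=0$. Together with $\sigma$ and $\theta\in[0,1]$, it defines a distribution as follows. Draw $Y$ uniformly and, independently, $(A,Z)\sim w$. Then draw
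$$X\sim\mu_0\ \text{ if }Y=0,\qquad X\sim\mu_1+\theta s_A\nu_\sigma\ \text{ if }Y=1.\tag{7}$$
This is valid because $\nu_\sigma$ has total mass zero and $|\nu_\sigma|\le\mu_1$. By (6), the hypothesis with $D_0=1$ and $D_i=-\sigma_i$ is exactly fair and has error $3\kappa/2$. The law of $(X,Y)$ is the same for all $w,s,\sigma,\theta$, so additional samples without answers are useless.

**Definition 2 (Twins).** Populations $(w,s)$ and $(w',s')$ are *$\Lambda$-twins* if both of the following hold.

1. For every $z$, $\sum_aw_{az}=\sum_aw'_{az}$ and $\sum_aw_{az}s_a=\sum_aw'_{az}s'_a$.
2. There is a probability vector $\lambda$ on $\mathcal Z$ such that, for all $U,G\in\mathbb R^{\mathcal Z}$,
$$|\lambda\cdot G|\le\Lambda\Phi,\qquad|\lambda\cdot U|\le\Lambda\Phi+\|G\|_\infty.$$
Here $\Phi=\max_a\max\{|F_a|,|F'_a|\}$, where $F_a=\sum_zw_{az}(U_z+s_aG_z)$ and $F'_a$ is defined likewise from $(w',s')$.

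The first condition gives the twins the same law of $(X,Y,Z)$. The second turns a predictor that is fair for both into a fair blind predictor.

**Theorem 2.** *Take $\Lambda$-twins, with $\ell\ge96/\kappa^2$ and $0<\Lambda\beta\le\kappa^2/8$, and set $\theta=2\Lambda\beta/\kappa^2$. Suppose that, under each twin and each $\sigma$, a learner achieves $\mathrm{disc}(f)\le\beta$ and $\mathrm{err}(f)\le1/2-\kappa$ with probability at least $5/8$. Then*
$$n\ge\frac{\kappa^5\,\ell}{768\,\Lambda^2\beta^2}.$$
*This remains true if the learner receives independent side data whose law depends only on the twin, provided the two laws are within total variation distance $1/12$.*

The proof shows that the blind predictor $\sum_z\lambda_zf(\cdot,z)$ is nearly fair and better than chance. By (6), such a predictor must correlate with $\sigma$, which the sample barely reveals.

To construct twins, let $w^\circ$ make $A$ uniform and $Z$ uniform among the answers containing $A$. Then $w^\circ_{az}\ge1/(k|\mathcal Z|)$ for $a\in z$.

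**Lemma 4.** *If the menu has a wide answer or is incomplete, there are $8k|\mathcal Z|$-twins with $w_{az},w'_{az}\ge1/(2k|\mathcal Z|)$ for all $a\in z$.*

*Proof.* **A wide answer.** Relabel the groups so that $z_0\supseteq\{1,2,3\}$. Let $w$ give groups 1 and 2 equal mass, and let $s=s'=(1,-1,0,\dots,0)$. For $0<u\le w_{3z_0}/4$, obtain $w'$ by adding $(u,u,-2u)$ to $(w_{1z_0},w_{2z_0},w_{3z_0})$. Condition 1 holds, and
$$F'_1-F_1=u(U_{z_0}+G_{z_0}),\qquad F'_2-F_2=u(U_{z_0}-G_{z_0}).$$
So condition 2 holds with $\lambda$ the point mass at $z_0$ and $\Lambda=2/u$. Take $w=w^\circ$ and $u=1/(4k|\mathcal Z|)$.

**A missing singleton.** Suppose $\{1\}\notin\mathcal Z$, and let $w=w^\circ$. Obtain $w'$ by moving, in each answer $z\ni1$, half of the mass $w_{1z}$ to another group in $z$. Put
$$s_a=\tfrac12\mathbf 1\{a=1\}-\tfrac1{2k},\qquad s'_a=\mathbf 1\{a=1\}-\tfrac1{2k}.$$
In both populations the score-weighted mass of $z$ is $w_{1z}/2-\sum_aw_{az}/(2k)$, and these numbers sum to zero. So the scores are centered and condition 1 holds. With $\lambda_z=kw_{1z}$,
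$$kF_1=\lambda\cdot U+s_1\,\lambda\cdot G,\qquad2kF'_1=\lambda\cdot U+(s_1+\tfrac12)\,\lambda\cdot G.$$
Hence $|\lambda\cdot G|\le6k\Phi$ and $|\lambda\cdot U|\le4k\Phi$. ∎

Combining these results with three simpler lower bounds (Lemma 6) gives our main theorem.

**Theorem 3.** *Fix a menu $\mathcal Z$ and $0<\tau\le1/(8k|\mathcal Z|)$. For every $\mathcal H$ with $d\ge20$ and all $\alpha,\beta\in(0,1/32]$, the sample complexity of the $\tau$-regular distributions is*
$$\begin{cases}\Theta(d/\alpha^2+1/\beta^2)&\text{if }\mathcal Z\text{ is complete and narrow},\\[2pt] \infty&\text{if }\mathcal Z\text{ has a split},\\[2pt] \Theta(d/\alpha^2+d/\beta^2)&\text{otherwise.}\end{cases}$$

| Menu | Order of the sample complexity |
|---|---|
| Standard, two groups | $d/\alpha^2+1/\beta^2$ |
| All singletons and any collection of pairs | $d/\alpha^2+1/\beta^2$ |
| Standard, three or more groups | $d/\alpha^2+d/\beta^2$ |
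| Standard with one singleton removed | $d/\alpha^2+d/\beta^2$ |
| $\{1,2\},\{2,3\},\{1,3\}$ | $d/\alpha^2+d/\beta^2$ |
| Standard with two singletons removed | $\infty$ |

**Comparison with the effective sample size.** The guarantee of [MOS20] for voluntary reporting is governed by the smallest expected number of reporters with a given label and group. It is vacuous if one group never names itself. The table shows that learning survives one such group, but not two.

## 6 Discussion and Extensions

What would a learner need to know to recover the second step? We consider three kinds of additional information, and then return to randomized response.

**Following up with non-respondents.** Suppose the learner also receives $m$ independent draws of $(Y,A,Z)$ conditioned on a wide answer. There are no such draws if wide answers have probability zero.

**Theorem 4.** *Let the menu be complete and have a wide answer, and let $\tau,d,\alpha,\beta$ be as in Theorem 3. For $\omega\in(0,1/2]$ and $m\ge0$, the sample complexity of the $\tau$-disclosing distributions with $\mathbb P(|Z|\ge3)\le\omega$ is*
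$$\Theta\left(\frac d{\alpha^2}+\frac1{\beta^2}\Big(1+\frac{\omega^2d}{1+m}\Big)\right).$$

When $\beta\le\alpha/\sqrt d$, non-response thus begins to matter at a rate of order $d^{-1/2}$. Above that rate, order $\omega^2d$ follow-ups are necessary and sufficient to match full observation. This number does not grow as $\beta$ shrinks.

**Census information.** Knowing the law of $(A,Z)$ does not help when response rates may depend on the label. In (7), let each twin use the other twin's weights when $Y=0$. Then $(A,Z)$ has law $(w+w')/2$ under both. The proof of Theorem 2 is unchanged, apart from exchanging $F$ and $F'$ for $y=0$.

**Features that determine the group.** The twins have unidentifiable response rates, but the lower bound does not depend on this. Append to $X$ a tag drawn uniformly from $T_A$, where $T_1,\dots,T_k$ are disjoint, nonempty finite sets of integers unknown to the learner. The group is now a function of the features. On a complete menu, unlimited data would identify the whole distribution.

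**Proposition 2.** *With the parameters of Theorem 2, suppose a learner achieves discrimination at most $\beta/2$ and error at most $1/2-2\kappa$, with probability $2/3$, on all tagged versions of its distributions. Then the same lower bound on $n$ holds.*

**An uncertain privacy level.** Definition 2 and Theorem 2 apply to any finite alphabet of answers. They therefore also cover the main model of [MOS20].

**Proposition 3.** *Let $\epsilon\ne\epsilon'$ be positive, and put $\rho=\tanh(\epsilon/2)$ and $\rho'=\tanh(\epsilon'/2)$. There are $\Lambda$-twins with two equally likely groups and $\Lambda=2/|\rho-\rho'|$, whose answers are randomized responses at levels $\epsilon$ and $\epsilon'$ respectively.*

In the range of Theorem 2 with $\kappa=1/8$, a learner that must work at both levels needs $\Omega((\rho-\rho')^2d/\beta^2)$ samples.

## 7 Conclusion

We classified truthful set-valued questionnaires by the sample complexity of fair learning. With unknown response rates, a second step that removes model complexity exists exactly when all groups name themselves some of the time and no answer covers more than two. The bounds are tight in $d,\alpha,\beta,\omega$ and $m$. We have not optimized their dependence on $\tau$ or the menu, and our upper bounds require that the choice of answer not depend on the features, given label and group.

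## A Deferred Proofs

### A.1 Section 4

**Proof of Proposition 1.** Fix $y$. Put $v_a=\gamma_{ya}(h)-\gamma_y(h)$, $M=\max_a|v_a|$ and $t=\tau/2$, and assume $M>0$. The $k$ disjoint open intervals $(t^{j+1}M,t^jM)$, for $0\le j<k$, together contain at most $k-1$ of the numbers $|v_a|$. Choose $j$ whose interval contains none.

Let $s_a=\mathrm{sign}(v_a)$ if $|v_a|\ge t^jM$, and $s_a=0$ otherwise. This vector is nonzero and is not a split. So on some answer $z$ it takes exactly one nonzero value. By (3),
$$|q_{yz}-\gamma_y|\ge\Big|\sum_{a\in z}\mathbf P_{yaz}v_a\Big|\ge\tau t^jM-t^{j+1}M\ge t^kM.$$
The claim follows because $\gamma_y$ is an average of the $q_{yz'}$ and $|\gamma_{ya}-\gamma_{yb}|\le2M$. ∎

### A.2 Section 5: Upper Bounds

We use the VC inequality [BBL05, Section 3]. For a binary class of VC dimension at most $d$, with probability at least $1-\delta$, all empirical means are within $C\sqrt{(d+\log(1/\delta))/n}$ of their expectations, where $C$ is absolute. We also use the following elementary bound. If $0\le u\le v$, $0\le\hat u\le\hat v$ and $v\ge\tau$, then, with $0/0=0$,
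$$|\hat u/\hat v-u/v|\le(|\hat u-u|+|\hat v-v|)/\tau.\tag{8}$$

**Proof of Lemma 2.** Apply the VC inequality to the loss class, to each class $\{h(X)\mathbf 1\{Y=y,Z=z\}:h\in\mathcal H\}$, and to the indicators $\mathbf 1\{Y=y,Z=z\}$. The bounds extend to $\Delta_{\mathcal H}$ by linearity. We have $\mathbf Q_{yz}\ge\tau$ for $z\in\mathcal Z_0$. By (8), with probability at least $1-\delta/2$, the empirical error and all these $q^{S_1}_{yz}$ are within $\eta$ of their population values, uniformly over $\Delta_{\mathcal H}$.

On this event, (3) shows that every exactly fair mixture is feasible. Hence $\mathrm{err}(\hat h)\le\mathrm{err}^*+3\eta$. Also $|q_{yz}(\hat h)-q_{yz'}(\hat h)|\le4\eta$ on $\mathcal Z_0$. For a complete menu, $q_{y\{a\}}=\gamma_{ya}$, so $\mathrm{disc}(\hat h)\le4\eta$. Otherwise apply Proposition 1. ∎

**Proof of Lemma 3.** Rates without an argument refer to $h$. Put $L=2\,\mathrm{disc}(h)/\tau$, so that $|\gamma_{ya}-\gamma_y|\le\mathrm{disc}(h)\le L$.

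If $\gamma_1-\gamma_0<6L$, use the constant predictor $\gamma_0$ and the target $c=(\gamma_0,\gamma_0)$. Then $V=0$, and the error increases by $\mathbb P(Y=1)(\gamma_1-\gamma_0)\le6L$.

Otherwise take $c=(\gamma_0+2L,\gamma_1-2L)$. Any $(u_0,u_1)$ within $L$ of $c$ in each coordinate satisfies
$$\gamma_{0a}\le u_0\le u_1\le\gamma_{1a}\qquad\text{for every }a.$$
These inequalities define the triangle with vertices $(\gamma_{0a},\gamma_{1a})$, $(\gamma_{0a},\gamma_{0a})$ and $(\gamma_{1a},\gamma_{1a})$. The vertices are the rates on group $a$ of $h$ and of two constant predictors. By mixing these, for any given $a$ and $z$, we can choose $(p_{0z},p_{1z})$ to make $(r_{0az},r_{1az})$ any point of $[-L,L]^2$.

For each $z$ with $|z|\ge2$, choose its parameters so that $r_{y,\min z,z}=0$ for both $y$. By (5), $|r_{yaz}|\le\mathrm{disc}(h)$ for all $a\in z$. The pair terms of $B_{ya}$ then total at most $\mathrm{disc}(h)$ in absolute value, and so do the wide terms.

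The only remaining term of $B_{ya}$ is $\mathbf P_{ya\{a\}}r_{ya\{a\}}$. Since $\mathbf P_{ya\{a\}}\ge\tau$, we can choose the parameters of $\{a\}$ to make $B_{0a}=B_{1a}=0$ with $|r_{ya\{a\}}|\le L$. These parameters enter no other constraint, so $V=0$. Finally, (4) gives $|\gamma_y(f_p)-c_y|\le L$, and the error increases by at most $3L$. ∎

**Proof of Theorem 1.** Condition on $S_1$, and put $N_{yz}=\mathbb E[\hat h(X)\mathbf 1\{Y=y,Z=z\}]$. Then
$$r_{yaz}=p_{0z}-c_y+(p_{1z}-p_{0z})\frac{N_{y\{a\}}}{\mathbf Q_{y\{a\}}},\qquad e_{yz}=(p_{0z}-c_y)\mathbf Q_{yz}+(p_{1z}-p_{0z})N_{yz}.$$
The error of $f_p$ is also a linear combination of the $\mathbf Q_{yz}$ and $N_{yz}$, with coefficients in $[-1,1]$.

Apply Hoeffding's inequality to these $4|\mathcal Z|$ means, and then (8). With probability at least $1-\delta/2$, both $|V^{S_2}-V|$ and $|\mathrm{err}^{S_2}-\mathrm{err}|$ are at most $\xi$, simultaneously for all $(p,c)$ and all guesses.

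On this event the point from Lemma 3 is feasible. The solution therefore has $V\le2\xi$ and
$$\mathrm{err}(\tilde f)\le\mathrm{err}(\hat h)+12\,\mathrm{disc}(\hat h)/\tau+2\xi.$$
Lemmas 1 and 2, with $\zeta\le2$, give both claims. ∎

### A.3 Section 5: Lower Bounds

We use a standard variant of Fano's inequality.

**Lemma 5.** *Let $\sigma$ be uniform on $\{\pm1\}^\ell$. Let the data have law $R_\sigma$, where $\mathrm{KL}(R_\sigma\|R)\le I$ for a fixed $R$. If an estimator $v\in[-1,1]^\ell$ satisfies $\langle v,\sigma\rangle\ge t\ell$ with probability at least $\pi$, where $t>0$, then $I\ge\pi\ell t^2/2-\ln2$.*

*Proof.* If the data were drawn from $R$ independently of $\sigma$, Hoeffding's inequality would bound the probability of the event by $e^{-\ell t^2/2}$. The two joint laws have divergence at most $I$. Apply data processing to the event, and use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\ge a\ln(1/b)-\ln2$. ∎

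Under (7), the probability of observing $(x,1,z)$ is
$$\tfrac12\,\mathbb P(Z=z)\big(\mu_1(x)+\theta\,\mathbb E[s_A\mid Z=z]\,\nu_\sigma(x)\big).\tag{9}$$
The divergence of one observation from its law at $\theta=0$ thus satisfies
$$\mathrm{KL}\le\chi^2\le\frac{\theta^2}2\sum_x\frac{\nu_\sigma(x)^2}{\mu_1(x)}\le\frac{\theta^2}2\sum_x|\nu_\sigma(x)|\le2\kappa\theta^2.\tag{10}$$
The construction and this bound also hold for $\sigma=0$.

**Proof of Theorem 2.** Fix $\sigma$, and run the learner under the first twin. By (9) and condition 1, the sample has the same law under both twins. The event that $f$ has discrimination at most $\beta$ under the second twin therefore has probability at least $5/8-1/12$. So with probability at least $5/8+5/8-1/12-1=1/6$, the output has discrimination at most $\beta$ under both twins and error at most $1/2-\kappa$.

Consider such an output. Its overall rates $\gamma_y=\gamma_y(f)$ are the same under both twins. Let $g=\sum_z\lambda_zf(\cdot,z)$. Apply condition 2 with
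$$U_z=\mu_1f(\cdot,z)-\gamma_1,\qquad G_z=\theta\,\nu_\sigma f(\cdot,z).$$
Then $F_a=\mathbb P(A=a)(\gamma_{1a}(f)-\gamma_1)$ under the first twin, and $F'_a$ is the same quantity under the second. Hence $\Phi\le\beta$. Also $\|G\|_\infty\le2\kappa\theta$ by (6). We obtain
$$|\nu_\sigma g|\le\Lambda\beta/\theta=\kappa^2/2,\qquad|\mu_1g-\gamma_1|\le\Lambda\beta+2\kappa\theta.\tag{11}$$
Applying condition 2 with $U_z=\mu_0f(\cdot,z)-\gamma_0$ and $G=0$ likewise gives $|\mu_0g-\gamma_0|\le\Lambda\beta$.

We have $\gamma_1-\gamma_0=1-2\,\mathrm{err}(f)\ge2\kappa$ and $\theta\le1/4$. By (6),
$$(1-3\kappa)D_0(g)\ge2\kappa-2\Lambda\beta-2\kappa\theta\ge\kappa.$$
So $D_0(g)\ge\kappa$. Together with (6) and the first bound in (11), this yields
$$-\frac1\ell\sum_{i=1}^\ell\sigma_iD_i(g)\ge\frac\kappa2.$$

The vector $v_i=-D_i(g)$ is computed from the learner's output alone. Apply Lemma 5 with $\pi=1/6$ and $t=\kappa/2$. For $R$, take the law of the sample and side data under the first twin at $\theta=0$. By (10),
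$$2\kappa\theta^2n\ge\frac{\ell\kappa^2}{48}-\ln2\ge\frac{\ell\kappa^2}{96}.$$
Substituting $\theta=2\Lambda\beta/\kappa^2$ finishes the proof. ∎

**Lemma 6.** *Let $d\ge20$ and $\alpha,\beta\in(0,1/32]$. Let $(w,s)$ be a population in which $s$ takes both values $1$ and $-1$. Consider the distributions satisfying (1) in which $(A,Z)\sim w$ is independent of $Y$ and each label has probability at least $3/8$. Their sample complexity is:*

1. *at least $d/(384\alpha^2)$;*
2. *at least $1/(200\beta^2)$;*
3. *infinite if $\sum_aw_{az}s_a=0$ for every $z$.*

*Proof.* For the first claim, let $X$ be uniform on shattered points $x_1,\dots,x_d$, with $\mathbb P(Y=1\mid x_i)=1/2+2\alpha\sigma_i$. Let $(A,Z)$ be independent of $(X,Y)$. Every blind predictor is fair, so $\mathrm{err}^*=1/2-2\alpha$. With $v_i=2\,\mathbb E f(x_i,Z)-1$, we have
$$\mathrm{err}(f)=\tfrac12-\tfrac{2\alpha}d\langle v,\sigma\rangle.$$
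Thus (2) implies $\langle v,\sigma\rangle\ge d/2$. One observation has divergence at most $16\alpha^2$ from the law with uniform labels. Lemma 5 gives $16\alpha^2n\ge d/12-\ln2\ge d/24$.

For the other claims, relabel so that $s_1=1$ and $s_2=-1$. Use (7) with $\kappa=1/4$ and $\sigma=0$, and compare $\theta=0$ with $\theta=9\beta$. Suppose $f$ satisfies (2) at $\theta=0$, where $\mathrm{err}^*\le3/8$. Put $g_a=\mathbb E[f(\cdot,Z)\mid A=a]$. By (6),
$$\nu_0g_a=\tfrac14D_0(g_a)=\gamma_{1a}(f)-\gamma_{0a}(f)\ge\tfrac14-2\alpha-2\beta\ge\tfrac18.$$
Passing to $\theta=9\beta$ adds $\theta s_a\nu_0g_a$ to $\gamma_{1a}(f)$. The difference $\gamma_{11}-\gamma_{12}$ therefore rises by at least $9\beta/4>2\beta$, and $f$ fails (2).

A successful learner thus requires the two sample laws to be at total variation distance at least $1/3$. Pinsker's inequality and (10) give $n(9\beta)^2/2\ge2/9$, which proves the second claim. Under the hypothesis of the third claim, (9) shows that the two sample laws coincide for every $n$. ∎

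We will twice use the following consequence. Suppose a family obeys the first two bounds of Lemma 6 and contains all distributions (7) arising from a pair of $\Lambda$-twins, with $\Lambda\ge1$. Suppose any side data is as in Theorem 2. Then its sample complexity is
$$\Omega\left(\frac d{\alpha^2}+\frac1{\beta^2}+\frac d{\Lambda^2\beta^2}\right).\tag{12}$$
To see this, take $\kappa=1/8$, so that (2) implies $\mathrm{err}(f)\le3/16+1/32\le1/2-\kappa$. If $\ell<96/\kappa^2$, the third term in (12) is $O(1/\beta^2)$. If $\Lambda\beta>\kappa^2/8$, it is $O(d)$. In the remaining case Theorem 2 applies.

**Proof of Theorem 3.** The upper bounds are Theorem 1 with $\zeta=0$ and Lemma 2.

For the lower bounds, apply Lemma 6 with $w=w^\circ$ and $s=(1,-1,0,\dots,0)$. Its distributions are $\tau$-regular, so every menu requires $\Omega(d/\alpha^2+1/\beta^2)$ samples. If the menu is incomplete or has a wide answer, the twins of Lemma 4 also give $\tau$-regular distributions. Then (12) supplies the term $d/\beta^2$.

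Finally, let $s$ be a split. It takes both signs because the menu covers $\mathcal A$. Give each answer $z$ mass $1/|\mathcal Z|$. Divide this mass equally among the values that $s$ takes on $z$, and then equally among the groups in $z$ with each value. This gives $\sum_aw_{az}s_a=0$ for every $z$, and $w_{az}\ge1/(3k|\mathcal Z|)$ for $a\in z$. The distributions of Lemma 6 are again $\tau$-regular, and its third claim applies. ∎

### A.4 Section 6

**Proof of Theorem 4.** *Upper bound.* Without follow-up data, use the zero guess. Then $\zeta=\mathbb P(|Z|\ge3)$, which is at most $\omega$ when $m=0$ and is zero when wide answers do not occur.

Otherwise, let $\hat{\mathbf P}$ be the empirical law of the follow-ups, multiplied by the fraction of wide answers in $S$. An empirical law from $m$ draws on $J$ points has expected $\ell_1$ error at most $\sqrt{J/m}$, by Cauchy–Schwarz. Hence
$$\mathbb E\,\zeta\le n^{-1/2}+\omega\sqrt{2k|\mathcal Z|/m}.$$
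In all cases, Markov's inequality gives $\zeta=O(n^{-1/2}+\omega/\sqrt{1+m})$ with probability at least $5/6$. Apply Theorem 1 with $\delta=1/6$. For $n\ge d$, with probability at least $2/3$, the excess error is $O(\sqrt{d/n})$ and
$$\mathrm{disc}(\tilde f)=O\left(\frac1{\sqrt n}\Big(1+\omega\sqrt{\frac d{1+m}}\Big)\right).$$

*Lower bound.* Lemma 6, with $A$ uniform and $Z=\{A\}$, gives the terms $d/\alpha^2$ and $1/\beta^2$. For the last term, use the wide-answer construction of Lemma 4 with
$$w_{a\{a\}}=\frac{1-\omega}k,\qquad w_{1z_0}=w_{2z_0}=w_{3z_0}=\frac\omega3,\qquad u=\frac{\omega}{36\sqrt{1+m}},$$
and all other weights zero. Both twins give distributions in the family, and $\Lambda=72\sqrt{1+m}/\omega$.

In a follow-up, $Y$ is uniform and independent of $A$, and $Z=z_0$. The group is uniform on $\{1,2,3\}$ under the first twin. Under the second, its law is shifted by $(u/\omega)(1,1,-2)$. Neither law depends on $\sigma$. Their $\chi^2$ divergence is $18(u/\omega)^2=1/(72(1+m))$, so $m$ follow-ups have KL divergence at most $1/72$. By Pinsker's inequality, their total variation distance is at most $1/12$. Now apply (12). ∎

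**Proof of Proposition 2.** We build a learner for untagged data. It attaches $n$ distinct, uniformly random tags from $\{1,\dots,kN\}$, runs the given learner to obtain $f(x,j,z)$, and returns
$$\bar f(x,z)=\frac1{kN}\sum_jf(x,j,z).$$

Compare this with the tagged experiment in which $(T_a)$ is a uniformly random partition of $\{1,\dots,kN\}$ into blocks of size $N$. Condition on the untagged sample, including its groups. The tags are distinct with probability at least $1-n^2/N$, and by symmetry they are then uniform among distinct tuples. So the laws of $\bar f$ in the two experiments are within total variation distance $n^2/N$.

In the tagged experiment, condition also on the observed tags and the learner's randomness. This fixes $f$. Each $T_a$ consists of at most $n$ observed tags and a uniformly random set of unobserved tags of the remaining size. By the variance bound for sampling without replacement, the average of $f(x,\cdot,z)$ over $T_a$ differs from $\bar f(x,z)$ by $O(N^{-1/2}+n/N)$ in expected absolute value.

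There are finitely many triples $(x,a,z)$ in the support. Hence the differences between the tagged rates of $f$ and the untagged rates of $\bar f$ tend to zero in probability as $N\to\infty$. For large $N$, the untagged learner therefore has discrimination at most $\beta$ and error at most $1/2-\kappa$ with probability at least $5/8$, under each twin and each $\sigma$. Theorem 2 applies. ∎

**Proof of Proposition 3.** Encode groups and answers by $\pm1$. Randomized response at level $\epsilon$ is truthful with probability $(1+\rho)/2$. Take
$$w_{az}=\frac{1+\rho az}4,\quad s_a=\rho'a,\qquad w'_{az}=\frac{1+\rho'az}4,\quad s'_a=\rho a.$$
In both populations, answer $z$ has mass $1/2$ and score-weighted mass $\rho\rho'z/2$. So condition 1 holds.

Let $\lambda$ be uniform, and put $\dot U=(U_+-U_-)/2$ and $\dot G=(G_+-G_-)/2$. Direct expansion gives
$$F_+-F_-=\rho\dot U+\rho'\,\lambda\cdot G,\qquad F'_+-F'_-=\rho'\dot U+\rho\,\lambda\cdot G,\qquad F_++F_-=\lambda\cdot U+\rho\rho'\dot G.$$
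Eliminating $\dot U$ from the first two identities gives $|\lambda\cdot G|\le2\Phi/|\rho-\rho'|$. The third gives $|\lambda\cdot U|\le2\Phi+\|G\|_\infty$. Since $\Lambda\ge2$, condition 2 holds. ∎
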